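# Two-Sided Gaussian Tail Inequalities for the Studentized Deleted Error Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $L_n$ be the probability of error of a $k$-local discrimination rule given a sample of size $n$, and let $L_n^D$ be its deleted estimate. Devroye and Wagner gave an exponential upper bound for $P\{|L_n^D-L_n|\ge\epsilon\}$. We determine the tail itself. After division by a standard error computed from the sample, with a randomization when that standard error is small, $L_n^D-L_n$ has standard normal tails from above and from below. The bound on the relative error does not involve the distribution or the dimension. Two consequences are an empirical Bernstein inequality with the Gaussian leading constant and the bound $2\exp\{-2n\epsilon^2/((4k+1)(1+C\epsilon))\}$, with $C$ absolute. As $k$ grows, the constant $2/(4k+1)$ is asymptotically best possible, and no other estimate can improve on it by more than a factor of four.

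## I. INTRODUCTION

An observation $X$ in $\mathbb R^d$ has an unknown state $\theta$ in $\{1,\dots,M\}$, which is to be guessed from a sample of labeled observations. Following Devroye and Wagner [1], we attach an independent uniform variable $Z$ on $[0,1]$ to each observation. The sample consists of independent copies $W_i=(X_i,\theta_i,Z_i)$, $1\le i\le n$, of $W=(X,\theta,Z)$. Its points are ranked by $\|X-X_i\|$, with ties broken first by $|Z-Z_i|$ and then by index. A rule is *$k$-local*, $k\ge1$, if its decision $\hat\theta$ is a fixed measurable function of $(X,Z)$ and the first $k$ points in this ranking. The $k$-nearest neighbor rule is the standard example. The quantity to be estimated is
$$L_n=P\{\hat\theta\ne\theta\mid W_1,\dots,W_n\}.$$

If $m$ further labeled observations were available, their error frequency would be binomial. Hoeffding's inequality [2] would bound the probability of a deviation $\epsilon$ by $2e^{-2m\epsilon^2}$, with the best constant. The studentized frequency would also have nearly normal tails in the sense of relative error [3], so even very small probabilities of deviation would be known accurately. We ask how much of this remains true when there is no test set.

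Let $e_i$ be the indicator that the rule misclassifies $W_i$ when $W_i$ is removed from the sample. The *deleted estimate* is $L_n^D=n^{-1}\sum_i e_i$. Rogers and Wagner [4] showed that its mean squared error is $O(k/n)$. The main theorem of [1] is
$$P\{|L_n^D-L_n|\ge\epsilon\}\le 2e^{-n\epsilon^2/18}+6e^{-n\epsilon^3/(108k(2+\gamma_d))},\tag{1}$$
where $\gamma_d$ is a geometric constant that grows exponentially with $d$. For the $k$-nearest neighbor rule, Devroye, Györfi, and Lugosi [5, Theorem 24.4] and Celisse and Mary-Huard [6] bounded the deviations of $L_n^D$ from its mean. Their exponents have order $n\epsilon^2/k^2$, with constants that again depend on $d$. Bax, Weng, and Tian [7] obtained exponential error bounds of width $O(\sqrt{(k+\log n)/n})$ from a different estimate. These are all upper bounds, and they do not identify the tail for any given distribution.

Normal limits for cross-validation were proved by Bayle *et al.* [8] and by Austern and Zhou [9], under stability conditions that can fail for fixed $k$. Last, Molchanov, and Schulte [10] gave normal approximations, with absolute error and nonrandom normalization, for the analogous sums over a Poisson process. Bounds on relative error are known for studentized statistics that are close to sums of independent variables [11], and for variables satisfying suitably bounded Stein identities [12]. In our problem the dependence among the $e_i$ contributes to the leading term, and in high dimension one sample point may influence all of them.

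Our purpose is to replace (1) by matching upper and lower bounds that hold for every distribution and every $k$-local rule.

## II. RESULTS

Throughout, $n\ge k+2$, and $c$ and $C$ denote positive absolute constants whose values may change from line to line. We write $\bar\Phi$ for the standard normal tail and $t_+$ for $\max(t,0)$.

Let $e_i^{(j)}$ be the indicator that $W_i$ is misclassified when both $W_i$ and $W_j$ are removed. Define
$$\hat v_n=L_n^D(1-L_n^D)+\frac1n\sum_{i\ne j}\big(e_i-e_i^{(j)}\big)\big(e_j-e_j^{(i)}\big),\tag{2}$$
the sum being over ordered pairs. A pair contributes only if each member is among the $k$ nearest neighbors of the other. Thus $\hat v_n$ costs at most $nk$ further evaluations of the rule, and $\hat v_n\le k+1/4$. Formula (2) is a sample version of the variance formula for Skorohod integrals [10, (2.6)]. Bellec and Zhang [13] use its Gaussian counterpart in risk estimation.

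Since $\hat v_n$ may be small or even negative, we fix a level $\sigma$ with $0<\sigma^2\le2k$ and supply any missing variance by a standard normal variable $\xi$ independent of the sample. Put
$$T_n=\frac{\sqrt n\,(L_n^D-L_n)+\sqrt{(\sigma^2-\hat v_n)_+}\;\xi}{\sqrt{\max(\hat v_n,\sigma^2)}},\qquad \rho=\frac{k^2}{\sigma^3\sqrt n}.$$
Whenever $\hat v_n\ge\sigma^2$, $T_n$ is the ordinary studentized difference $\sqrt{n/\hat v_n}\,(L_n^D-L_n)$.

*Theorem 1:* For every $k$-local rule, every distribution, and all $x\ge0$ with $\rho(1+x)\le c$,
$$\left|\log\frac{P\{T_n>x\}}{\bar\Phi(x)}\right|\le C(\eta^{1/3}+\eta),\qquad \eta=\rho(1+x)^3.\tag{3}$$
The same holds for $-T_n$.

For fixed $k$ and $\sigma$, the ratio of the two tails tends to one for $x=o(n^{1/6})$, and their logarithms are equivalent for $x=o(n^{1/2})$. These are the classical ranges for an independent test set. The convergence is uniform in the rule, the distribution, $d$, and $M$. It is not assumed that $\hat v_n$ concentrates about a constant.

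The next two inequalities involve neither $\sigma$ nor randomization. The first is an empirical Bernstein inequality in the sense of [14].

*Theorem 2:* For $k$-local rules and all $t\ge1$,
$$P\left\{|L_n^D-L_n|>\sqrt{\frac{2t(\hat v_n)_+}{n}}+C\Big(\frac{kt}{n}\Big)^{5/8}\right\}\le2e^{-t}.\tag{4}$$

*Theorem 3:* For $k$-local rules and all $\epsilon>0$,
$$P\{|L_n^D-L_n|\ge\epsilon\}\le2\exp\left(-\frac{2n\epsilon^2}{(4k+1)(1+C\epsilon)}\right).\tag{5}$$

For small $\epsilon$, (5) is Hoeffding's bound for a test set of size $n/(4k+1)$. In particular, the dependence on $d$ in (1), whose necessity was left open in [1], is not needed.

*Example:* The second term of (2) cannot be dropped. Take the nearest neighbor rule, with $X$ uniform on $[0,1]$ and $\theta$ an independent fair coin, so that $L_n=1/2$. Given the $X_i$, two indicators $e_i$ and $e_j$ are equal if their points are nearest neighbors of each other, and are otherwise uncorrelated. The expected fraction of points in such pairs tends to $2/3$. Hence $nE(L_n^D-L_n)^2\to5/12$, whereas $L_n^D(1-L_n^D)\to1/4$ in probability.

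To see how good the constant in (5) is, let $N_\mu$ be Poisson with mean $\mu$ and put
$$s_k=\max_{\mu>0}\ \mu P\{N_\mu<k\}.$$
Then $s_k\le k$, and the choice $\mu=k-k^{2/3}$ shows that $s_k/k\to1$.

*Theorem 4:* Fix $k$, let $d=1$ and $M=2$, and suppose that $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$.

a) There are a $k$-local rule and, for each $n$, a distribution such that
$$P\{|L_n^D-L_n|\ge\epsilon_n\}\ge\exp\big(-(1+o(1))\,n\epsilon_n^2/(2s_k)\big).$$

b) For each $n$ there is a $k$-local rule such that every estimate $\tilde L_n$ computed from the sample satisfies, for some distribution,
$$P\{|\tilde L_n-L_n|\ge\epsilon_n\}\ge\exp\big(-(2+o(1))\,n\epsilon_n^2/s_k\big).$$

We have not computed $c$ and $C$, and we do not claim that $2/(4k+1)$ is optimal for small $k$. We also do not know whether the term $\eta^{1/3}$ in (3) can be removed, as it can for independent summands.

## III. PROOFS

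Lemmas 1–3 give an approximate Stein identity for $T_n$. As in [10], they rest on repeated discrete integration by parts. Locality limits the total effect of deleting points, but gives no deterministic limit on the effect of inserting them. The identity therefore contains an uncontrolled difference between consecutive sample sizes. Lemma 4 removes it by maximizing over the sample size along the usual Gaussian interpolation.

In the lemmas $\rho$ is assumed to be sufficiently small. Put $a=1/(\sigma\sqrt n)$ and $b=ka$, so that
$$\rho=nab^2,\qquad a\le b\le2\rho.$$
We use samples $W_1,\dots,W_m$ of all sizes $0\le m\le2n$. On fewer than $k$ points, let the rule decide state 1. In a sample of at most $r$ points, every point counts as one of the $r$ nearest. Then deleting a point that is not among the $k$ nearest never changes a decision.

For a statistic $H$, write $H^{(i)}$ and $H^{(ij)}$ for its values after the indicated points are deleted, and put $D_iH=H-H^{(i)}$. Suppressing $m$, let $L$ be the probability of error given the sample, and define
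$$g_i=e_i-L^{(i)},\qquad S=\sum_i g_i,\qquad K=\sum_i e_i,$$
$$Q=K-K^2/m+\sum_{i\ne j}D_je_i\,D_ie_j,$$
$$R=\max(Q,a^{-2})^{-1/2},\qquad U=(1-a^2Q)_+^{1/2},\qquad Y=Y_m=RS+U\xi.$$
We take $0/0=0$, so that $Y_0=\xi$. Note that $R\le a$ and $R^2Q+U^2=1$. Also, both $g_j$ and $g_j^{(i)}$ have mean zero given all sample points other than $W_j$. Constants implied by $O(\cdot)$ are absolute.

*Lemma 1:* For each $j$,
$$\sum_{i\ne j}|D_ie_j|\le k,\qquad \sum_i|D_iL|\le k,\qquad\sum_{i\ne j}|D_ig_j|\le2k.$$
There are nonnegative functions $p_j,q_j$ of the sample, with $\sum p_j\le k+1$ and $\sum q_j\le m(k+2)$, such that $|D_jK|\le1+q_j$ and, for all $i\ne j$,
$$|D_jL|,\ |D_jL^{(i)}|\le p_j,\qquad |D_jQ|,\ |D_jQ^{(i)}|\le14k(1+q_j).$$

*Proof:* At most $k$ single deletions can change a given decision. This gives the first bound and, on integration, the second. The third follows from these two.

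Let $p_j$ be the conditional probability that $W_j$ is among the $k+1$ points nearest to a new observation. Write $l\to j$ if $W_j$ is among the $k+2$ other sample points nearest to $W_l$, and let $q_j=\#\{l:l\to j\}$. The claims about $K$ and $L$ are immediate.

Now delete $W_j$, either from the full sample or from the sample without $W_i$. The numbers $y$ and $z$ of incorrect and correct deleted decisions each change by at most $1+q_j$. The first part of $Q$ is $yz/(y+z)$, so it changes by at most $2(1+q_j)$.

The term of a pair $\{l,l'\}$ vanishes both before and after the deletion unless $l\to l'$ and $l'\to l$. It is unchanged unless one member lies in $\{j\}\cup\{l:l\to j\}$. Thus at most $(k+2)(1+q_j)$ unordered pairs are affected, and each changes $Q$ by at most 4. Finally, $4k+10\le14k$. ∎

In particular,
$$|T_n-Y_n|\le a\sum_i|D_iL|\le b.\tag{6}$$

Let $\mathcal C(t)$ stand for any sum $\sum_{j\le m}t_j$ of functions of the sample in which $t_j=O(t)$ and $t_j$ has mean zero given all points other than $W_j$. Since $Y^{(j)}$ does not involve $W_j$, and $\xi$ is normal, we have two rules of integration by parts:
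$$E[t_j\varphi(Y)]=E[t_jD_j\varphi(Y)],\qquad E[H\xi\varphi(Y)]=E[HU\varphi'(Y)].\tag{7}$$
Here $H$ is a bounded function of the sample and $\varphi$ has a bounded continuous derivative.

*Lemma 2:* Let $1\le m\le2n$, $h_i=R^{(i)}g_i$, and $\Delta_i=R^{(i)}D_iS$. Then $\sum h_i=\mathcal C(a)$, and
$$Y=\sum_i h_i+U\xi+O(\rho),\tag{8}$$
$$D_iY=\Delta_i+\alpha_iY+\alpha_i'\xi,\qquad\sum_i(|\alpha_i|+U|\alpha_i'|)=O(nb^2),\tag{9}$$
$$\sum_i\Delta_i=\mathcal C(b)+O(nb^2),\tag{10}$$
$$\sum_ih_i\Delta_i=1-U^2+\mathcal C(ab)+O(\rho),\tag{11}$$
where $\alpha_i$ and $\alpha_i'$ are functions of the sample.

*Proof:* As functions of $Q$, the quantities $1/R$, $R$, and $R^2$ have Lipschitz constants at most $a$, $a^3$, and $a^4$. The bounds $14k(1+q_j)$ of Lemma 1 sum to $O(nk^2)$. Hence $\sum|D_iR|=O(\rho)$, which gives (8).

The identity in (9) holds with $\alpha_i=D_iR/R$ and $\alpha_i'=D_iU-U\alpha_i$. We have
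$$|\alpha_i|=R^{(i)}|D_i(1/R)|\le a^2|D_iQ|,\qquad U|D_iU|\le|D_i(U^2)|\le a^2|D_iQ|.$$
If $U^2\alpha_i\ne0$, then $Q<a^{-2}<Q^{(i)}$, so $|\alpha_i|\le1$ and $U^2\le a^2|D_iQ|$. Summing over $i$ proves (9).

Since $D_iS=g_i+\sum_{j\ne i}D_ig_j$,
$$\sum_i\Delta_i=\sum_j\Big(h_j+\sum_{i\ne j}R^{(i)}D_ig_j\Big).$$
By Lemma 1, replacing $R^{(i)}$ by $R^{(ij)}$ costs $O(k\cdot a^3nk^2)=O(nb^3)$. The resulting sum is $\mathcal C(b)$, and (10) follows.

For (11), put $G_i=g_i^2+\sum_{j\ne i}D_jg_i\,D_ig_j$, which is $O(k)$. Using $g_i=g_i^{(j)}+D_jg_i$, we get
$$\sum_ih_i\Delta_i=\sum_i(R^{(i)})^2G_i+\sum_j\sum_{i\ne j}(R^{(i)})^2g_i^{(j)}D_ig_j.$$
Replace $R^{(i)}$ by $R$ in the first sum and by $R^{(ij)}$ in the second. This costs $O(k\cdot a^4nk^2)=O(b\rho)$ and turns the second sum into $\mathcal C(ab)$.

It remains to compare $\sum G_i$ with $Q$. From $D_jg_i=D_je_i-D_jL^{(i)}$,
$$\Big|\sum_{i\ne j}(D_jg_i\,D_ig_j-D_je_i\,D_ie_j)\Big|\le2k\sum p_i+\Big(\sum p_i\Big)^2=O(k^2).$$
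With $V=K/m-L$ we have $|V|\le1$ and $mV=S+O(k)$. Therefore
$$\sum g_i^2=\sum(e_i-L)^2+O(k)=K-K^2/m+VS+O(k).$$
Thus $R^2\sum G_i=1-U^2+R^2VS+O(b^2)$. Finally, $|D_jV|\le(2+q_j)/m+p_j$, and these bounds sum to $O(k)$. Hence
$$R^2VS=\sum_j(R^2V)^{(j)}g_j+O(a^2k+a^4nk^2)=\mathcal C(a^2)+O(\rho).\qquad∎$$

*Lemma 3:* Let $1\le m\le2n$ and $0<\lambda\le c/\rho$. Let $f$ be smooth, with $f'$ bounded, $0\le f''\le\lambda f'$, and $|f'''|\le\lambda f''$. Put
$$F=E[f'(Y_m)+f''(Y_m)],\qquad\Theta=Ef(Y_{m-1})-Ef(Y_m).$$
Then
$$m\Theta\ge-Cnb^2F\tag{12}$$
and
$$\mathcal E:=\big|E[Y_mf'(Y_m)-f''(Y_m)]\big|\le C\lambda an\,\Theta_++C\rho(1+\lambda)F.\tag{13}$$

*Proof:* By (7)–(9) and (11),
$$EY^2=\sum_iE[h_iD_iY]+EU^2+O(\rho)E|Y|=1+O(\rho)(1+E|Y|),$$
so $E|Y|\le C$. Put $F^*=F+E[|Y|f'(Y)]$. Because $f'(y)$ increases and $(-y)_+$ decreases, $E[(-Y)_+f'(Y)]\le E(-Y)_+\,Ef'(Y)$. Writing $|Y|=Y+2(-Y)_+$, we obtain
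$$F^*\le CF+\mathcal E.\tag{14}$$

Define the nonnegative remainders
$$B_i=f(Y^{(i)})-f(Y)+f'(Y)D_iY=\int_Y^{Y^{(i)}}(Y^{(i)}-t)f''(t)\,dt,$$
and put $\Gamma_i=|D_if'(Y)|$. The bound on $f'''$ gives
$$|D_if'(Y)-f''(Y)D_iY|\le\lambda B_i,\qquad|D_if''(Y)|\le\lambda\Gamma_i.\tag{15}$$
It also shows that $f''\le f''(Y)+\lambda\Gamma_i$ between $Y$ and $Y^{(i)}$. Hence
$$\Gamma_i^2=2\int_Y^{Y^{(i)}}\big(f'(Y^{(i)})-f'(t)\big)f''(t)\,dt\le2B_i\big(f''(Y)+\lambda\Gamma_i\big),$$
so $\Gamma_i\le\sqrt{2B_if''(Y)}+2\lambda B_i$. With $B=\sum EB_i$ and $\Gamma=\sum E\Gamma_i$, the Cauchy–Schwarz inequality yields
$$b\Gamma\le2\sqrt{B\cdot nb^2F}+2b\lambda B.\tag{16}$$

Each $Y^{(i)}$ has the distribution of $Y_{m-1}$. By (7), (9), and (10), therefore,
$$B=m\Theta+E\Big[f'(Y)\sum_iD_iY\Big]\le m\Theta+Cb\Gamma+Cnb^2F^*.$$
Since $b\lambda\le2c$ is small, (16) bounds the middle term by $B/2+Cnb^2F$. Thus
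$$B\le2m\Theta+Cnb^2F^*.\tag{17}$$

Next, (7), (8), and (15) give
$$E[Yf'(Y)]=E\Big[f''(Y)\Big(U^2+\sum_ih_iD_iY\Big)\Big]+O(a\lambda B+\rho F).$$
Substitute (9) and (11). By (7) and (15), the sum $\mathcal C(ab)$ contributes $O(ab\lambda\Gamma)$. By (7), the terms containing $\alpha_i$ and $\alpha_i'$ contribute
$$O(anb^2)\,E\big[|Y|f''(Y)+|f'''(Y)|\big]=O(\rho\lambda F^*).$$
Using (16) again, we get $\mathcal E\le C(a\lambda B+\rho\lambda F^*+\rho F)$. Since $\rho\lambda$ is small, (14) reduces this to
$$\mathcal E\le Ca\lambda B+C\rho(1+\lambda)F.\tag{18}$$

Inserting (14) and (18) into (17) gives $B\le2m\Theta+Cnb^2F+C\rho\lambda B$. Hence $0\le B\le4m\Theta+Cnb^2F$. This proves (12) and, with (18), proves (13). ∎

Let $\psi(y)=E(\xi-y)_+$, so that $\psi'=-\bar\Phi$. We shall use the following standard facts. Both $\psi$ and $\bar\Phi$ are log-concave, with logarithmic derivatives at most $|y|+2$ in absolute value. Moreover, $\bar\Phi(y)/\psi(y)\ge c(|y|+2)$ for $y\ge-1$.

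*Lemma 4:* Let $\rho^{-1/3}\le\Lambda\le c/\rho$. There are a number $\ell>0$ with $\ell^2\le C\Lambda\rho$ and a variable $\nu$, independent of $T_n$ and with a symmetric log-concave density, such that $E\nu^2\le\ell^2/2$, $Ee^{s\nu}\le e^{\ell^2s^2}$ for $|s|\le\Lambda/2$, and
$$\left|\log\frac{E(T_n+\nu-y)_+}{\psi(y)}\right|\le C\ell^2(|y|+2)^2\qquad\text{for }|y|+3\le\Lambda/2.\tag{19}$$

*Proof:* Let $\zeta$ be standard normal and $\zeta'$ standard logistic, independent of each other and of everything else. For $|s|\le1/2$ we have $Ee^{s\zeta'}=\pi s/\sin\pi s\le e^{2s^2}$. The function
$$\Psi(t)=E(t+\zeta'/\Lambda)_+=\Lambda^{-1}\log(1+e^{\Lambda t})$$
satisfies $0\le\Psi''\le\Lambda\Psi'$, $|\Psi'''|\le\Lambda\Psi''$, and $|\Psi''''|\le\Lambda^2\Psi''$.

Fix $y$ with $\kappa:=|y|+2\le\Lambda/2$. For $0\le r\le1$ and $\tau\ge0$, define
$$u_m(r,\tau)=E\Psi\big(rY_m+\sqrt{1-r^2+2\tau}\,\zeta+\tau-y\big).$$
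With the same argument in $\Psi$,
$$\partial_\tau u_m=E[\Psi'+\Psi'']>0,\qquad\partial_ru_m=E[Y_m\Psi'-r\Psi''].$$
Apply Lemma 3 to $f(t)=E\Psi(rt+\sqrt{1-r^2+2\tau}\,\zeta+\tau-y)$ with $\lambda=r\Lambda$. For this function $\mathcal E=r|\partial_ru_m|$ and $F\le r\,\partial_\tau u_m$. Put
$$A=C_0\Lambda an,\qquad\beta=C_0b^2,\qquad\delta=A\beta=C_0^2\Lambda\rho,$$
where $C_0\ge2$ is a large absolute constant. Then
$$|\partial_ru_m|\le A(u_{m-1}-u_m)_++\delta\,\partial_\tau u_m,\qquad1\le m\le2n,\tag{20}$$
$$u_m-u_{m-1}\le\beta\,\partial_\tau u_m,\qquad n\le m\le2n.\tag{21}$$
By decreasing $c$, we may assume that $3A\le n$, $8\delta\le1$, and $\Lambda^2\beta\le1/20$.

1) *The Gaussian endpoint.* Both $u_m(0,\tau)$ and $u_0(r,\tau)$ equal
$$G(\tau)=E\psi\big(y-\tau-\sqrt{2\tau}\,\zeta-\zeta'/\Lambda\big).$$
Bound this below by Jensen's inequality, and above by the tangent to $\log\psi$ at $y$. Since $\Lambda^{-2}\le\delta$, we get, with $\omega=18\kappa^2$,
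$$\psi(y)\le G(\tau)\le\psi(y)e^{\tau(\kappa+\kappa^2)+2\kappa^2/\Lambda^2}\le\psi(y)e^{\delta\omega},\qquad0\le\tau\le8\delta.\tag{22}$$

2) *An upper bound for every sample size.* A maximum of finitely many continuously differentiable functions on $[0,1]$ is Lipschitz. Almost everywhere, its derivative equals that of any function attaining the maximum. Apply this to
$$r\mapsto\max_{0\le m\le2n}u_m\big(r,\tau+\delta(1-r)\big).$$
At a maximizing index either $m=0$ or $u_{m-1}\le u_m$. In both cases the derivative is nonpositive, by step 1 or by (20). Hence
$$u_m(1,\tau)\le G(\tau+\delta),\qquad0\le m\le2n.\tag{23}$$

3) *A lower bound for some sample size near $n$.* Let $N=n+\lfloor3A\rfloor$ and
$$I(r)=\max_{0\le m\le N}e^{-\beta\omega(N-m)}u_m(r,\delta r).$$
Since $\beta\omega\le1$, a maximizing index $m\ge1$ satisfies $u_{m-1}\le e^{\beta\omega}u_m\le(1+2\beta\omega)u_m$. The term with $m=0$ is increasing in $r$. By (20), $I'\ge-2\delta\omega I$ almost everywhere, and so $I(1)\ge e^{-2\delta\omega}\psi(y)$.

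Let $m$ be maximizing at $r=1$. By (22) and (23), $u_m(1,\delta)\le e^{\delta\omega}\psi(y)$. Consequently $N-m\le3\delta/\beta=3A$. We have thus found an $m$ with
$$n\le m\le n+3A,\qquad u_m(1,\delta)\ge e^{-2\delta\omega}\psi(y).\tag{24}$$

4) *Return to size $n$.* For every $j$,
$$|\partial_\tau^2u_j|=|E[\Psi''+2\Psi'''+\Psi'''']|\le4\Lambda^2\,\partial_\tau u_j.$$
So $\partial_\tau u_j$ changes by at most a factor of two over an interval of length $2\beta$. For $n<j\le2n$, (21) then gives
$$u_{j-1}(1,\tau+2\beta)\ge u_j(1,\tau+2\beta)-\beta\,\partial_\tau u_j(1,\tau+2\beta)\ge u_j(1,\tau).$$
Apply this at most $3A$ times, starting from (24). Together with (22) and (23), we obtain
$$e^{-2\delta\omega}\psi(y)\le u_n(1,7\delta)\le e^{\delta\omega}\psi(y).\tag{25}$$

Take $\nu=\zeta'/\Lambda+\sqrt{14\delta}\,\zeta$ and $\ell=6\sqrt\delta$. These do not depend on $y$, and they satisfy the stated density and moment conditions. Also, $u_n(1,7\delta)=E(Y_n+\nu+7\delta-y)_+$. By (6), $|T_n-Y_n|\le\delta$. Using (25) at $y+6\delta$ and at $y+8\delta$, and the bound on $(\log\psi)'$, we get (19). ∎

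*Proof of Theorem 1:* Write $T=T_n$ and $z=x+2$. Apply Lemma 4 with $\Lambda=\max(\rho^{-1/3},8z)$, and put $\chi=\ell z$. Then $\chi^2\le C(\eta^{2/3}+\eta)$, so it suffices to bound the left side of (3) by $C(\chi+\chi^2)$. By (19),
$$\Pi(y):=E(T+\nu-y)_+=\psi(y)e^{O(\chi^2)},\qquad-1\le y\le x+z.\tag{26}$$

1) Suppose that $\chi\le\chi_0$, a small absolute constant. The function $\Pi$ is convex and $-\Pi'(y)=P\{T+\nu>y\}$. Bound this derivative by the two difference quotients with step $\ell$. Replacing $\Pi$ by $\psi$ in them costs $O(\chi^2\psi(x)/\ell)=O(\chi\bar\Phi(x))$. Therefore
$$P\{T+\nu>y\}=\bar\Phi(x)(1+O(\chi)),\qquad|y-x|\le\ell.$$

Let $F_\nu$ be the distribution function of $\nu$. Chebyshev's inequality gives $F_\nu(-\ell)\le1/4$. By log-concavity, $F_\nu(t-\ell)\le F_\nu(t)/2$ for all $t\le0$. By symmetry, for every $t$,
$$|I_{\{t>0\}}-F_\nu(t)|=F_\nu(-|t|)\le2\big(F_\nu(t+\ell)-F_\nu(t-\ell)\big).$$
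Setting $t=T-x$ and taking expectations gives $P\{T>x\}=\bar\Phi(x)(1+O(\chi))$. This is enough if $\chi_0$ is small.

2) Suppose that $\chi>\chi_0$, so that constant factors may be absorbed into $e^{C\chi^2}$. For $0\le t\le x$, the inequalities of Markov and Jensen give
$$P\{T>t\}\le(t+2)\,\Pi\Big(t-\frac1{t+2}\Big)\le e^{C\chi^2}\bar\Phi(t).\tag{27}$$
The final bound holds trivially for $t<0$ as well. At $t=x$ it is the required upper bound.

For the lower bound, put $w=C_1\chi^2/z$ and $y=x+w$, with $C_1$ a large absolute constant. Once $C_1$ is fixed, a small $c$ in the theorem ensures that $w=C_1\ell^2z\le z/2$. By (26),
$$\Pi(y)\ge\psi(x)e^{-(3C_1/2+C)\chi^2},\qquad\Pi(y+w)\le\Pi(y)/4,\tag{28}$$
where the second inequality uses the lower bound on $\bar\Phi/\psi$ and the size of $C_1$.

Let $s=2z$. From (27) and $\bar\Phi(t)\le\bar\Phi(x)e^{z(x-t)}$, $t\le x$,
$$E[e^{s(T-x)};T\le x]\le\int_{-\infty}^xse^{s(t-x)}P\{T>t\}\,dt\le2e^{C\chi^2}\bar\Phi(x).$$
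Since $t_+\le e^{st}/s$, it follows for large $C_1$ that
$$E[(T+\nu-y)_+;T\le x]\le\psi(x)e^{(C-2C_1)\chi^2}\le\Pi(y)/4.$$
The constants $C$ in these estimates do not depend on $C_1$. On $\{T>x\}$, use $(T+\nu-y)_+\le w+(T+\nu-y-w)_+$. Altogether,
$$\Pi(y)\le\Pi(y)/2+wP\{T>x\}.$$
With (28) and $z\psi(x)\ge\bar\Phi(x)$, this gives $P\{T>x\}\ge\bar\Phi(x)e^{-C\chi^2}$ for a larger $C$.

Finally, (8)–(11) are unchanged when $Y$, $\xi$, $h_i$, and $\Delta_i$ all change sign. The same proof therefore applies to $-T_n$. ∎

*Proof of Theorem 2:* Given the sample, $\xi$ has a prescribed sign with probability $1/2$. Hence, for $1\le x\le c/\rho$,
$$P\big\{\sqrt n\,|L_n^D-L_n|\ge x\sqrt{\max(\hat v_n,\sigma^2)}\big\}\le2P\{|T_n|\ge x\}\le2e^{-x^2/2+C\rho x^3}.\tag{29}$$
Here we used (3), the bound $4\bar\Phi(x)\le1.6e^{-x^2/2}$, and $C\eta^{1/3}\le\log1.25+C'\eta$.

Put $\alpha=(kt/n)^{1/8}$. We may assume that $\alpha$ is small, since otherwise the threshold in (4) exceeds one when $C$ is large. Take $\sigma^2=k\alpha^2$, so that $\rho\sqrt t=\alpha$. Take $x=\sqrt{2t}\,(1+C_2\alpha)$, with $C_2$ large and $C_2\alpha\le1$. The right side of (29) is then at most $2e^{-t}$. Since $\max(\hat v_n,\sigma^2)\le2k$,
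$$x\sqrt{\max(\hat v_n,\sigma^2)/n}\le\sqrt{2t(\hat v_n)_+/n}+(\sqrt2+2C_2)\alpha^5.\qquad∎$$

*Proof of Theorem 3:* Take $\sigma^2=k+1/4\ge\hat v_n$ and $x=\epsilon\sqrt n/\sigma$, so that $\rho x\le\epsilon$. If $x<1$, the right side of (5) exceeds one. If $x\ge1$ and $\epsilon\le\epsilon_0$, a small absolute constant, (29) bounds the probability by $2\exp(-x^2(1-C\epsilon)/2)$. This proves (5) for $\epsilon\le\epsilon_0$. For $\epsilon_0<\epsilon\le1$, use the bound at $\epsilon_0$ and enlarge $C$. For $\epsilon>1$ the event is empty. ∎

*Proof of Theorem 4:* Let $\mu$ attain the maximum defining $s_k$, and put $J=\lceil n/\mu\rceil$. In both parts $\theta$ is always 1.

a) Let $X$ be uniform on $\{1,\dots,J\}$. The rule decides 2 exactly when an odd number of the $k$ nearest points coincide with $X$. If $n_j$ sample points fall at $j$, the second term of (2) equals
$$\frac1n\sum_jn_j(n_j-1)I_{\{n_j\le k+1\}}.$$
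Its mean tends to $s_k$, and moving one point changes it by $O(k^2/n)$. For fixed $0<\sigma^2<s_k$, the bounded difference inequality [5, Ch. 9] shows that $P\{\hat v_n<\sigma^2\}$ is exponentially small in $n$. By Theorem 1,
$$P\{L_n^D-L_n\ge\epsilon_n\}\ge P\{T_n>\epsilon_n\sqrt n/\sigma\}-P\{\hat v_n<\sigma^2\}=e^{-(1+o(1))n\epsilon_n^2/(2\sigma^2)}.$$
Now let $\sigma^2$ increase to $s_k$.

b) We use Shamir's secret sharing [15]. Related constructions appear in Elder's work on adaptive data analysis [16].

Fix a prime $q>n$. For $1\le j\le J$ and $0\le l\le k$, choose independent polynomials $P_{jl}$ over $\mathbb F_q$, each uniform among those of degree at most $l$ whose value at zero is 0 or 1. Given these polynomials, draw $j$ uniformly from $\{1,\dots,J\}$ and $t$ uniformly from $\mathbb F_q\setminus\{0\}$. Let $X$ be the image of $(t,P_{j0}(t),\dots,P_{jk}(t))$ under a fixed injection into the cell $[3j,3j+1]$.

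The rule examines those of the $k$ nearest points that lie in the cell of $X$. If they show $l$ distinct values of $t$, it fits the polynomial of degree at most $l$ through $(0,0)$ and the $l$ observed pairs $(t,P_{jl}(t))$. It decides 1 exactly when the corresponding pair for $X$ lies on this polynomial.

Condition on the sample. Polynomials in different cells remain independent. In a cell with at most $k$ sample points, the rule sees all of them, and $P_{jl}(0)$ is a fair bit. If the bit is 0, the rule makes no error in that cell. If it is 1, the fitted and true polynomials agree only at the $l$ observed values, so the error rate there is $1-l/(q-1)$.

Let $J'$ be the number of such cells. Then $J'/J\to P\{N_\mu\le k\}\ge s_k/\mu$ in probability. Up to an error of at most $Jk/(q-1)=o(J\epsilon_n)$, the variable $JL_n$ is conditionally a binomial $(J',1/2)$ variable plus an independent term.

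An open interval of length $2u$ misses at least one of the two binomial tails that begin at distance $u$ from the mean. Take $u=J\epsilon_n+Jk/(q-1)$. By Stirling's formula, for samples in a set of probability tending to one, each of these tails has probability
$$\exp\big(-(2+o(1))J^2\epsilon_n^2/J'\big)\ge\exp\big(-(2+o(1))n\epsilon_n^2/s_k\big).$$
This is a lower bound for the conditional probability that $|\tilde L_n-L_n|\ge\epsilon_n$, whatever the estimate. Averaging over the sample shows that some choice of the polynomials satisfies the stated inequality. ∎
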